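# Sharp Bandwidth Limits and Logarithmic Convergence of Gaussian Trial Spaces on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best approximation of $f\in B^\alpha_{2,\infty}(X)$ in $H^r(X)$, $0\le r<\alpha$, by linear combinations of Gaussians of bandwidth $\sigma\le1$ centered on a compact embedded manifold $X$. We ask whether the Gaussians can be too wide when the coefficients are unrestricted and the arithmetic is exact. The answer depends on the regularity of the embedding. For quasi-uniform centers with fill distance $h$, the bandwidths that guarantee the optimal order $h^{\alpha-r}$ are, up to constants, all $\sigma\ge h\sqrt{\log(1/h)}$ on algebraic manifolds, those between $h\sqrt{\log(1/h)}$ and $h^{1-1/(2s)}$ on manifolds of Gevrey order $s$, and only $\sigma\asymp h\sqrt{\log(1/h)}$ on $C^\infty$ manifolds. For a fixed bandwidth and $J$ centers, the sharp rate on $C^\infty$ manifolds is $(\log\log J/\log J)^{\alpha-r}$. Up to an arbitrarily slowly growing factor, this rate occurs along a subsequence on a Baire-generic embedding, both for prescribed centers and for random centers. As an application, we obtain the optimal trial-space exponent for Gaussian Galerkin approximation of elliptic solution operators.

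**MSC2020 subject classifications:** 41A25, 41A30, 65D12, 65N30.

## 1 Introduction

Kernel methods on a manifold $X\subset\mathbb R^d$ often use the span of ambient Gaussians centered at finitely many points of $X$. The bandwidth is usually regarded as a compromise. Narrow Gaussians approximate poorly, while wide Gaussians approximate well but give ill-conditioned matrices. On this view, exact arithmetic would remove the objection to wide Gaussians. We show that the view is correct on algebraic manifolds and false on generic smooth ones.

In Euclidean space it is well supported. Gaussians of fixed bandwidth attain the optimal Sobolev order on grids [10] and on dilated Riesz-basis sequences [9]. Bandwidths proportional to the mesh size saturate [15], and saturation can be avoided by letting the ratio grow [2, 23]. Known objections to wide Gaussians, such as the Runge phenomenon [18], ill-conditioning and overconfident posterior variances [12], concern how an approximant is computed or interpreted. They do not say that the span contains no good approximant.

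On smooth manifolds, restricted kernels of finite smoothness and fixed scale converge at algebraic rates [7, 11]. For the Gaussian kernel, the work [8] proves superpolynomial decay of the power function. This controls targets in the reproducing kernel Hilbert space (RKHS), which is much smaller than $C^\infty(X)$.

Our starting point is the work of Lei, Shi and Yuan [13] on Besov targets. For a smooth manifold of dimension $\varrho$, they bound the $H^1(X)$ error of a Gaussian trial space on $B^{\alpha+2}_{2,\infty}(X)$ by
$$C_m\bigl(\sigma^{\alpha+1}+h^{m-1}\sigma^{-m-\varrho/2}\bigr),\tag{1.1}$$
where $m$ is any large integer. Unlike the Euclidean estimates, this bound tends to zero only if the bandwidth does. The term $\sigma^{\alpha+1}$ comes from a particular approximant, so one might expect it to be an artifact. We prove that, for the bandwidths used in [13], it is the true error on a generic smooth manifold, up to a logarithmic factor and along a subsequence.

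We make the following contributions.

- Theorem 3.1 bounds the error in terms of the bandwidth and the regularity of $X$. Theorems 3.2 and 4.1 give the corresponding lower bounds, without any restriction on the coefficients. For quasi-uniform centers, the outcome is the table below.
- Theorem 4.2 shows that on $C^\infty$ manifolds the failure does not require adversarial centers. It occurs for any prescribed sequence of centers and, with high probability, for random centers.
- Corollary 5.1 attains the exponent $(\alpha+1)/\varrho$ that (1.1) only approaches.

| Class of $X$ | Bandwidths guaranteeing order $h^{\alpha-r}$ | Sharp rate at fixed $\sigma$ |
|---|---|---|
| algebraic | $h\sqrt{\log(1/h)}\lesssim\sigma\le1$ | $h^{\alpha-r}$ |
| analytic | $h\sqrt{\log(1/h)}\lesssim\sigma\lesssim\sqrt h$ | $(h\log(1/h))^{\alpha-r}$ |
| Gevrey order $s$ | $h\sqrt{\log(1/h)}\lesssim\sigma\lesssim h^{1-1/(2s)}$ | $(h^{1/s}\log(1/h))^{\alpha-r}$ |
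| $C^\infty$ | $\sigma\asymp h\sqrt{\log(1/h)}$ | $\bigl(\log\log(1/h)/\log(1/h)\bigr)^{\alpha-r}$ |

The upper bound adapts two known tools, interpolation of a mollified target [19] and the norming sets of [14]. The bound for narrow Gaussians uses a band-limited minorant as in [16]. The main new results are the lower bounds for wide Gaussians. They perturb algebraic manifolds, on which the kernel has low numerical rank [1]. A related contrast between smooth and analytic curves is known in pluripotential theory [6].

Section 2 fixes notation. Section 3 gives the bounds valid on every manifold of a given class, and Section 4 gives the generic lower bounds. Section 5 treats elliptic equations, and Section 6 lists open questions. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Manifold setting and Gaussian trial spaces

Let $X\subset\mathbb R^d$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le\varrho<d$, with volume measure $V$. The spaces $H^r(X)$ and $B^\alpha_{2,\infty}(X)$ are defined spectrally through $(I-\Delta_X)^{1/2}$. Throughout, $0\le r<\alpha$ and $0<\sigma\le1$.

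Put $k_\sigma(x,y)=\exp(-|x-y|^2/\sigma^2)$. For a finite set $\Xi\subset X$, define
$$W_{\sigma,\Xi}=\operatorname{span}\{k_\sigma(\cdot,\xi):\xi\in\Xi\},\qquad 
\mathcal E(\sigma,\Xi)=\sup_{\|f\|_{B^\alpha_{2,\infty}(X)}\le1}\ \inf_{w\in W_{\sigma,\Xi}}\|f-w\|_{H^r(X)}.$$
The fill distance $h$ is the largest distance from a point of $X$ to $\Xi$. The separation $q$ is the least distance between two centers. A family of sets is *quasi-uniform* if $h/q$ is bounded. Then $h\asymp|\Xi|^{-1/\varrho}$, and a dimension count gives $\mathcal E\ge ch^{\alpha-r}$.

Let $\mathcal H_\sigma$ be the RKHS of $k_\sigma$ on $\mathbb R^d$, with norm $\|\cdot\|_\sigma$. Its elements have the form $w(x)=e^{-|x|^2/\sigma^2}\sum_\nu a_\nu x^\nu$, and
$$\|w\|_\sigma^2=\sum_\nu\nu!\,(\sigma^2/2)^{|\nu|}a_\nu^2=c_d\,\sigma^{-d}\int|\widehat w(\zeta)|^2e^{\sigma^2|\zeta|^2/4}\,d\zeta.\tag{2.1}$$
See [20, Section 4.4] and [22, Theorem 10.12]. Let $w_n$ retain the terms with $|\nu|\le n$. If $\|w\|_\sigma\le1$, the Cauchy–Schwarz inequality gives
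$$|w(z)|\le e^{2|\operatorname{Im}z|^2/\sigma^2},\qquad\|\partial^\nu w\|_\infty\le C_\nu\sigma^{-|\nu|},\qquad|w(x)-w_n(x)|\le\Bigl(\frac{C}{\sigma^2n}\Bigr)^{n/2},\tag{2.2}$$
for $z\in\mathbb C^d$ and for $x$ in a fixed bounded set. The last estimate uses $e^{-t}\sum_{j\ge n}t^j/j!\le t^n/n!$.

For $L\ge1$, define the frequency
$$\Omega(\sigma,L)=\begin{cases}\sqrt L/\sigma,&\sigma^2L\le1,\\ L/\log(e\sigma^2L),&\sigma^2L>1.\end{cases}$$
It increases in $L$, decreases in $\sigma$, and satisfies $1\le\Omega\le L/\sigma$. Changing $\sigma$ or $L$ by a bounded factor changes $\Omega$ by a bounded factor.

### 2.2 Regularity classes and generic embeddings

For $1\le s<\infty$, we say that $X$ is of class $G^s$ if it has local parametrizations with $|\partial^\nu\phi|\le C^{|\nu|}(|\nu|!)^s$ for $\nu\ne0$. Thus $G^1$ means analytic, and we let $G^\infty$ mean $C^\infty$. We call $X$ *algebraic* if it is analytic and lies in a real algebraic set of dimension $\varrho$. Set
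$$L_s(h)=h^{-1/s}\quad(s<\infty),\qquad L_\infty(h)=\log(1/h).$$

To vary the embedding, fix a closed connected $\varrho$-manifold $M$ that embeds in $\mathbb R^d$. By Nash's theorem [17], we may take $M$ to be an algebraic submanifold of some cube $(-1,1)^N$. Take the closure of the polynomial maps $\mathbb R^N\to\mathbb R^d$ under the norms
$$\|\iota\|_{s,m}=\sup_\nu\frac{m^{|\nu|}}{(|\nu|!)^s}\|\partial^\nu\iota\|_{L_\infty([-1,1]^N)}\quad(s<\infty),\qquad\|\iota\|_{\infty,m}=\|\iota\|_{C^m(M)},$$
where $m\in\mathbb N$. This is a Fréchet space containing all entire maps. For $s=\infty$ it is $C^\infty(M,\mathbb R^d)$. Let $\mathrm{Emb}^s$ be the open subset of maps that embed $M$. Their images are of class $G^s$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathrm{Emb}^s$. Such an intersection is dense by Baire's theorem.

For $\Xi\subset M$, let $\mathcal E^\iota(\sigma,\Xi)$ be the error of the span of the functions $k_\sigma(\iota(\cdot),\iota(\xi))$, measured in the norms of $M$. It is equivalent to $\mathcal E(\sigma,\iota(\Xi))$ on $X=\iota(M)$, with constants independent of $\sigma$ and $\Xi$.

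## 3 Approximation by Gaussian trial spaces

The first theorem shows that a Gaussian trial space resolves frequencies up to the smaller of $1/h$ and $\Omega(\sigma,L_s(h))$.

**Theorem 3.1.** *Let $X$ be of class $G^s$, $1\le s\le\infty$. There are $C,C_0,h_0>0$ such that, if $h\le h_0$ and $C_0h\sqrt{\log(1/h)}\le\sigma\le1$, then*
$$\mathcal E(\sigma,\Xi)\le C\min\bigl\{h^{-1},\,\Omega(\sigma,L_s(h))\bigr\}^{r-\alpha}.$$
*If $X$ is algebraic, then $\mathcal E(\sigma,\Xi)\le Ch^{\alpha-r}$ throughout this range.*

The lower restriction on $\sigma$ is needed on every manifold.

**Theorem 3.2.** *There are $c,C>0$ such that $\mathcal E(\sigma,\Xi)\ge c\exp(-C\sigma^2/q^2)$ for all $\sigma\le1$ and all $\Xi\subset X$.*

## 4 Failure of wide Gaussians on generic manifolds

### 4.1 Quasi-uniform centers

Call $\Xi\subset M$ an *$h$-net* if its separation is at least $h$ and its fill distance is at most $4h$. The next theorem shows that the frequency $\Omega$ in Theorem 3.1 cannot be improved.

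**Theorem 4.1.** *Let $1\le s\le\infty$, and let $a(h)\to\infty$ arbitrarily slowly as $h\to0$. For generic $\iota\in\mathrm{Emb}^s$, there are arbitrarily small $h$ such that every $\sigma\in[h,1]$ admits an $h$-net $\Xi$ with*
$$\mathcal E^\iota(\sigma,\Xi)>c_*\bigl(a(h)\,\Omega(\sigma,L_s(h))\bigr)^{r-\alpha}.\tag{4.1}$$
*Here $c_*>0$ depends only on $M$, $\alpha$ and $r$.*

The idea of the proof is as follows. A function is orthogonal to the trial space exactly when its Gaussian potential vanishes at the centers. Near an algebraic manifold, some function $f$ of moderate frequency has a very small potential. A slight change of $f$ makes this potential close to a defining polynomial times a positive function. Its zero set then follows the manifold, and we place the centers on that set.

### 4.2 Prescribed and random centers

In the $C^\infty$ class, we can instead move almost the whole manifold into the zero set. The centers then no longer need to be chosen.

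**Theorem 4.2.** *Fix bandwidths $\sigma_J\in[1/J,1]$, numbers $a_J\to\infty$, and sets $\Xi_J\subset M$ with $|\Xi_J|\le J$. For generic $\iota\in\mathrm{Emb}^\infty$, there are infinitely many $J$ and open sets $E_J\subset M$ with $V(E_J)\le J^{-2}$ such that*
$$\mathcal E^\iota(\sigma_J,\Xi)>c_*\bigl(a_J\,\Omega(\sigma_J,\log J)\bigr)^{r-\alpha}\tag{4.2}$$
*holds for $\Xi=\Xi_J$, and also for every $\Xi\subset M\setminus E_J$ with separation at least $e^{-J}$.*

A sample of $J$ independent points from a bounded density avoids $E_J$ and is $e^{-J}$-separated with probability $1-O(1/J)$. Hence (4.2) also holds for random centers.

### 4.3 Bandwidth limits and fixed-bandwidth rates

**Corollary 4.3.** *Let $1\le s\le\infty$, and let $\sigma=\sigma(h)\le1$ be a bandwidth rule.*

1. *If $C_0h\sqrt{\log(1/h)}\le\sigma=O(h\sqrt{L_s(h)})$, then $\mathcal E\asymp h^{\alpha-r}$ for quasi-uniform centers on a $G^s$ manifold, with $C_0$ as in Theorem 3.1.*
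2. *If $\sigma=o(h\sqrt{\log(1/h)})$, then $\mathcal E\ge h^{o(1)}$ for quasi-uniform centers on every manifold.*
3. *If $\sigma/(h\sqrt{L_s(h)})\to\infty$, then for generic $\iota\in\mathrm{Emb}^s$ the ratio $\mathcal E^\iota/h^{\alpha-r}$ is unbounded along a sequence of $h$-nets.*

**Corollary 4.4.** *Fix $\sigma$ and quasi-uniform sets $\Xi_J\subset M$ with $J$ points. Every smooth embedding satisfies*
$$\mathcal E^\iota(\sigma,\Xi_J)\le C\Bigl(\frac{\log\log J}{\log J}\Bigr)^{\alpha-r}.$$
*If $C$ is replaced by any given sequence tending to zero, the inequality fails infinitely often for generic $\iota\in\mathrm{Emb}^\infty$. Moreover, for generic $\iota$ there is $f\in C^\infty(X)$, $X=\iota(M)$, whose $L_2(X)$ distance to $W_{\sigma,\iota(\Xi_J)}$ is not $O(J^{-\theta})$ for any $\theta>0$.*

**Remark 4.5.** The exceptional set in Theorem 4.2 cannot be removed. Fix $\sigma$, and choose each new center to maximize the $\mathcal H_\sigma$ distance from $k_\sigma(\cdot,x)$ to the current span. By [5, Corollary 3.3], this distance is at most $\sqrt{2d_j}$ after $2j$ steps, where $d_j$ is the Kolmogorov width of $\{k_\sigma(\cdot,x):x\in X\}$. By (2.2), $d_j\le\exp(-cj^{1/d}\log j)$ for large $j$. Estimate (A.2) below then gives $\mathcal E\le CJ^{-(\alpha-r)/d}$ on every smooth manifold. Thus greedy centers converge algebraically where quasi-uniform and random centers need not.

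## 5 Application to elliptic solution operators

Let $G=(\kappa I-\Delta_X)^{-1}$ with $\kappa>0$, and let $G_W$ be its Galerkin approximation in a trial space $W$. For $J$ quasi-uniform centers, [13, Section 5.3] balances (1.1) with $\sigma=h^\theta$, where $\theta=(m-1)/(m+\alpha+1+\varrho/2)<1$. The resulting trial-space term is $J^{-\theta(\alpha+1)/\varrho}$.

**Corollary 5.1.** *Let $\alpha>0$, and let $W$ be spanned by Gaussians at $J$ quasi-uniform centers.*

1. *On every smooth manifold, the choice $\sigma=C_0h\sqrt{\log(1/h)}$ gives, for large $J$,*
$$\|G-G_W\|_{B^\alpha_{2,\infty}(X)\to H^1(X)}\asymp J^{-(\alpha+1)/\varrho}.$$
2. *Let $\sigma=J^{-\theta/\varrho}$ with $0<\theta<1$, and prescribe the centers on $M$. For a generic smooth embedding and infinitely many $J$, every operator $\widehat G$ with range in $W$ satisfies*
$$\|G-\widehat G\|_{B^\alpha_{2,\infty}(X)\to H^1(X)}\ge c\,J^{-\theta(\alpha+1)/\varrho}(\log J)^{-\alpha-1}.$$

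The loss of the factor $\theta$ in [13] is therefore caused by the bandwidth. No sharper analysis and no other assembly of the matrices can remove it on all smooth manifolds.

## 6 Conclusions

The range of useful Gaussian bandwidths depends on the regularity of the embedding beyond $C^\infty$. It has no upper limit in $(0,1]$ on algebraic manifolds, ends at $\sqrt h$ in the analytic class, and reduces to one scale in the smooth class. Experiments on spheres and standard tori, which are algebraic, cannot reveal this dependence.

Our lower bounds for wide Gaussians hold along subsequences and in the sense of Baire category. They do not determine the rate on a randomly perturbed manifold. We also leave open the fixed-bandwidth rate for optimally placed centers, which lies between $J^{-(\alpha-r)/\varrho}$ and $J^{-(\alpha-r)/d}$.

## Appendix A Proofs

### A.1 Proofs for Section 3

**Lemma A.1.** *If $\|f\|_{B^\alpha_{2,\infty}(X)}\le1$ and $L\ge1$, there is $w\in\mathcal H_\sigma$ with*
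$$\|f-w\|_{H^r(X)}\le C\,\Omega(\sigma,L)^{r-\alpha},\qquad\|w\|_\sigma\le\sigma^{-d/2}e^{C_1L}.$$

*Proof.* Put $\omega=\Omega(\sigma,L)$ and $\tau=(d-\varrho)/2$. The trace maps $B^{\alpha+\tau}_{2,\infty}(\mathbb R^d)$ onto $B^\alpha_{2,\infty}(X)$, and it maps $B^{r+\tau}_{2,1}(\mathbb R^d)$ boundedly into $H^r(X)$. See [21, Section 2.7.2] and, for $r=0$, [3, Theorem 6.6.1]. Take an extension of $f$ of bounded norm, and let $F$ be its Fourier truncation to $|\zeta|\le\omega$. Summing the discarded dyadic blocks gives $\|f-F\|_{H^r(X)}\le C\omega^{r-\alpha}$. If $\sigma^2L\le1$, then $\|F\|_\sigma\le C\sigma^{-d/2}e^{L/8}$ by (2.1), and we take $w=F$.

Otherwise $\sigma^{-2}\le\omega\le L$. Let $X\subset B(0,\rho)$ with $\rho\ge1$. Since $|F(z)|\le C\omega^{d/2}e^{\omega|z|}$, the entire function $e^{z\cdot z/\sigma^2}F(z)=\sum a_\nu z^\nu$ has $|a_\nu|\le e^{C\omega}(4\rho)^{-|\nu|}$. Set
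$$w(z)=e^{-z\cdot z/\sigma^2}\sum_{|\nu|\le n}a_\nu z^\nu,\qquad n=\lceil C'\omega\rceil.$$
For large $C'$, we have $|F-w|\le e^{-\omega}$ on the polydisc of radius $2\rho$. Cauchy's estimates give $\|F-w\|_{H^r(X)}\le Ce^{-\omega}$. By (2.1), $\|w\|_\sigma^2\le e^{C\omega}(n\sigma^2)^n$. Hence $\log\|w\|_\sigma\le C\omega\log(e\sigma^2L)=CL$. ∎

**Lemma A.2.** *Let $X$ be of class $G^s$. There are $c,C>0$ with the following property. Let $1\le n\le c\sigma^2/h^2$ be an integer. If $s<\infty$, assume $n\le ch^{-1/s}$. If $s=\infty$, assume $n\le A\log(1/h)$, where $A$ is arbitrary and $h$ is small in terms of $A$. Then*
$$\max_X|w|\le Ce^{-n}\|w\|_\sigma\quad\text{for all }w\in\mathcal H_\sigma\text{ vanishing on }\Xi.\tag{A.1}$$

*Proof.* Let $\|w\|_\sigma\le1$. Fix $x\in X$ and a parametrization $\phi$ with $\phi(0)=x$, with bounds uniform in $x$.

By [14, Lemma 1], there is an integer $\gamma=\gamma(\varrho)$ with the following property. If a cube is cut into $(\gamma(n+1))^\varrho$ equal subcubes, each meeting a set $Y$, then every polynomial $p$ of degree at most $n$ is bounded on the cube by $e^{2\varrho\gamma(n+1)}\max_Y|p|$. Take $Q=[-\rho,\rho]^\varrho$ with $\rho=C_2nh$, and $Y=Q\cap\phi^{-1}(\Xi)$. For a suitable $C_2$, we obtain $|p(0)|\le e^{C_3n}\max_Y|p|$.

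Let $\mathbb D$ be the complex polydisc of radius $e^{C_3+2}\rho$. We claim that some Taylor polynomial $\tilde\phi$ of $\phi$ satisfies
$$|\phi-\tilde\phi|\le\sigma e^{-(C_3+1)n}\ \text{ on }Q,\qquad|\tilde\phi-x|\le C_4\rho\ \text{ on }\mathbb D,$$
with $C_4$ independent of $c$ and $A$.

For $s<\infty$, take degree $n$. The remainder on $Q$ is at most $C\rho(C\rho n^{s-1})^n$. The homogeneous term of degree $j\le n$ is at most $C\rho(C\rho n^{s-1})^{j-1}$ on $\mathbb D$. Since $\rho n^{s-1}\le C_2c$ and $\rho\le C_2n\sigma$, the claim holds for small $c$. For $s=\infty$, take a fixed degree larger than $1+(C_3+1)A$. Since $\rho\le C_2Ah\log(1/h)$ and $\sigma\ge h$, the claim holds for small $h$.

By (2.2), $v=w\circ\tilde\phi$ is bounded on $\mathbb D$ by $\exp(2C_4^2\rho^2/\sigma^2)$, which is at most $e^n$ for small $c$. Its Taylor polynomial $p$ of degree $n$ therefore satisfies $|v-p|\le e^{-(C_3+1)n}$ on $Q$. On $Y$ we have $|v|\le C\sigma^{-1}|\phi-\tilde\phi|\le Ce^{-(C_3+1)n}$. Thus $|w(x)|=|p(0)|\le Ce^{-n}$. ∎

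*Proof of Theorem 3.1.* Suppose that (A.1) holds for some $n\ge4C_1$. Take $w$ from Lemma A.1 with $L=n/(4C_1)$, and subtract its $\mathcal H_\sigma$-orthogonal projection onto $W_{\sigma,\Xi}$. The residual $v$ vanishes on $\Xi$, and $\|v\|_\sigma\le\sigma^{-d/2}e^{n/4}$. With $l=\lceil r\rceil$, (A.1) and (2.2) give
$$\|v\|_{H^l(X)}\le\|v\|_{L_2(X)}^{1/2}\|v\|_{H^{2l}(X)}^{1/2}\le Ce^{-n/2}\sigma^{-l}\|v\|_\sigma.$$
Consequently,
$$\mathcal E(\sigma,\Xi)\le C\,\Omega(\sigma,n)^{r-\alpha}+C\sigma^{-r-1-d/2}e^{-n/4}.\tag{A.2}$$

Take $A=4(\alpha+1+d/2)$, $C_0=\sqrt{A/c}$, and the largest $n$ allowed in Lemma A.2. Then $n\ge A\log(1/h)-1$ for small $h$, so the second term is $O(h^{\alpha-r})$. Also $n\asymp\min\{\sigma^2/h^2,L_s(h)\}$. If the minimum is $\sigma^2/h^2$, then $\sigma^2\le h$, and $\Omega(\sigma,\sigma^2/h^2)=1/h$. This proves the first assertion.

Now let $X$ be algebraic and put $t=\sigma^2/h$. For bounded $t$, the case $s=1$ gives the result. For large $t$, we use the tangential Markov inequality on compact algebraic manifolds [4],
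$$\max_X|\nabla_Xp|\le C\deg p\,\max_X|p|.$$
It implies $\max_X|p|\le2\max_\Xi|p|$ when $\deg p\le j:=\lfloor c/h\rfloor$. If $\|w\|_\sigma\le1$ and $w$ vanishes on $\Xi$, apply this to $p=e^{|x|^2/\sigma^2}w_j$. By (2.2),
$$\max_X|w|\le3e^{C/\sigma^2}(C/t)^{j/2}\le\exp(-c'h^{-1}\log t).$$
Since $\Omega(\sigma,h^{-1}\log t)\ge c/h$, the result follows from (A.2). ∎

*Proof of Theorem 3.2.* We may use Euclidean distances and decrease $q$ so that $q\le\sigma$. The function $f=\sigma^{-\varrho}\int_Xk_\sigma(\cdot,y)\,dV(y)$ is bounded in each $H^l(X)$ uniformly in $\sigma$, by the Sobolev stability theorem of [13, Section 3]. It thus suffices to bound its $L_2(X)$ distance from $W_{\sigma,\Xi}$. For $w\in W_{\sigma,\Xi}$, write
$$v=w-f=\sigma^{-\varrho}\int k_\sigma(\cdot,y)\,d\mu(y),\qquad\mu=\sum_\xi b_\xi\delta_\xi-V,\qquad\Lambda^2=1+q^{-\varrho}|b|^2,$$
where $|b|$ is the Euclidean norm.

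Fix an even Schwartz function $\Phi\ge0$ with $\Phi(0)=1$ and spectrum in the unit ball. Put $t=\tau q$. For a small fixed $\tau$, the matrix $(\Phi((\xi-\xi')/t))$ has off-diagonal row sums at most $1/2$. Since $|\Xi|\le Cq^{-\varrho}$, after decreasing $\tau$ we obtain
$$\iint\Phi\Bigl(\frac{x-y}t\Bigr)d\mu\,d\mu\ge\tfrac12|b|^2-Ct^\varrho q^{-\varrho/2}|b|+c_0t^\varrho\ge\tfrac14|b|^2+(c_0-C\tau^\varrho)t^\varrho\ge cq^\varrho\Lambda^2.$$
Comparing Fourier transforms bounds the left side by $C(t/\sigma)^de^{\sigma^2/(4t^2)}\sigma^\varrho\int v\,d\mu$. Hence
$$\int v\,d\mu\ge\vartheta\Lambda^2,\qquad\vartheta=ce^{-C\sigma^2/q^2}.$$

For $0<\epsilon\le1/2$, average over the disjoint sets $X\cap B(\xi,\epsilon q)$ to get
$$|v(\xi)|\le C(\epsilon q)^{-\varrho/2}\|v\|_{L_2(X\cap B(\xi,\epsilon q))}+\frac{C\epsilon q}{\sigma}\Bigl(1+\sigma^{-\varrho}\sum_{\xi'}|b_{\xi'}|e^{-|\xi-\xi'|^2/(4\sigma^2)}\Bigr).$$
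The Gaussian matrix here has row sums at most $C(\sigma/q)^\varrho$. The Schur test and $|b|\le q^{\varrho/2}\Lambda$ therefore give
$$\int v\,d\mu\le C\Lambda\bigl(\epsilon^{-\varrho/2}\|v\|_{L_2(X)}+\epsilon\Lambda\bigr).$$
Choosing $\epsilon=\vartheta/(2C)$ yields $\|v\|_{L_2(X)}\ge c\vartheta^{1+\varrho/2}$. ∎

### A.2 Tools for Section 4

From now on, $V$, distances and $\|\cdot\|_2$ refer to $M$. For a continuous map $\iota:M\to\mathbb R^d$, define $K_\iota:L_2(M)\to\mathcal H_\sigma$ by
$$K_\iota u=\int_Mk_\sigma(\cdot,\iota(y))u(y)\,dV(y).$$
Its adjoint is $K_\iota^*w=w\circ\iota$. For $K=K_\iota$ and $\lambda>0$, put
$$S=(K^*K+\lambda^2)^{-1}K^*,\qquad R=I-KS=\lambda^2(KK^*+\lambda^2)^{-1}.$$
The spectral theorem gives
$$\|S\|\le\lambda^{-1},\qquad\|R\|\le1,\qquad\|K^*R\|\le\lambda.\tag{A.3}$$

Gaussians at distinct centers are linearly independent on those centers. Hence the distance from a fixed function to their span is continuous in $(\iota,\sigma,\Xi)$, for a fixed number of distinct centers. As a supremum of such distances, $\mathcal E^\iota(\sigma,\Xi)$ is lower semicontinuous.

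Let $\mathcal S_\omega$ be the spectral subspace of $(I-\Delta_M)^{1/2}$ for $[\omega,2\omega]$. By Weyl's law, $\dim\mathcal S_\omega\ge c\omega^\varrho$ for large $\omega$.

**Lemma A.3.** *Let $\omega\ge1$, $f\in\mathcal S_\omega$, $\|f\|_2=1$ and $\|u-f\|_2\le\omega^{-r}/2$. If $(K_\iota u)\circ\iota$ vanishes on $\Xi$, then $\mathcal E^\iota(\sigma,\Xi)>c_*\omega^{r-\alpha}$.*

*Proof.* Every trial function $w$ is orthogonal to $u$, so $\langle f-w,u\rangle\ge1/2$. Also $\|u\|_{H^{-r}}\le\frac32\omega^{-r}$. Thus $\|f-w\|_{H^r}\ge\omega^r/3$, while $\|f\|_{B^\alpha_{2,\infty}}\le C\omega^\alpha$. ∎

Below, $\iota_0$ is a polynomial embedding, and constants may depend on it.

**Lemma A.4.** *For $L\ge1$, there is a space $\mathcal V\subset L_\infty(M)$ of dimension at most $C\Omega(\sigma,L)^\varrho$ such that $w\circ\iota_0$ is uniformly within $e^{-L}\|w\|_\sigma$ of $\mathcal V$ for all $w\in\mathcal H_\sigma$.*

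*Proof.* Let $\|w\|_\sigma\le1$. Suppose first that $\rho=\sigma\sqrt L$ is below a small constant. Cover $M$ by $C\rho^{-\varrho}$ cubes of half-side $\rho$ in analytic charts. By (2.2), $w\circ\iota_0$ is bounded by $e^{CL}$ on the concentric complex polydiscs of radius $e\rho$. Piecewise Taylor polynomials of degree $\lceil(C+1)L\rceil$ have error at most $e^{-L}$. They lie in a space of dimension at most $C(L/\rho)^\varrho=C\Omega^\varrho$.

Otherwise take $n=\lceil C'\Omega\rceil$. Now $\sigma^2\Omega$ is bounded below, and $\Omega\log(e+\sigma^2\Omega)\ge cL$. So (2.2) gives $|w-w_n|\le e^{-L}$ on $\iota_0(M)$ for large $C'$. The function $e^{|\iota_0|^2/\sigma^2}w_n\circ\iota_0$ is a polynomial of degree at most $n\deg\iota_0$. Since $M$ is algebraic, the restrictions of these polynomials to $M$ form a space of dimension $O(n^\varrho)$. ∎

The same dimension count, together with $d>\varrho$, gives a nonzero polynomial $P$ on $\mathbb R^d$ with $P\circ\iota_0=0$ on $M$. Take $P$ of least degree. After relabeling coordinates, $p=(\partial_1P)\circ\iota_0$ is not identically zero on $M$. Since $M$ is connected, Weierstrass preparation writes $p$ locally as a unit times a monic polynomial in one coordinate. By compactness, there is $\beta>0$ with
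$$V\{|p|\le t\}\le Ct^\beta.\tag{A.4}$$

Given $h\le\sigma$, choose a maximal $3h$-separated set $Z\subset M$ and put
$$\Gamma=\sum_{z\in Z}k_\sigma(\cdot,\iota_0(z)),\qquad g=P\,\Gamma.\tag{A.5}$$
Then $\Gamma\ge c$ within distance $h$ of $\iota_0(M)$. Expanding $P$ in Hermite polynomials of $(\,\cdot-\iota_0(z))/\sigma$ gives
$$\langle w,g\rangle_\sigma=\sum_{z\in Z}\sum_{|\nu|\le\deg P}c_{z,\nu}\,\partial^\nu w(\iota_0(z)),\qquad|c_{z,\nu}|\le C\sigma^{|\nu|}.\tag{A.6}$$
In particular, $\|g\|_\sigma\le C|Z|\le Ch^{-\varrho}$. We write $\mathbf e$ for the first coordinate vector of $\mathbb R^d$.

### A.3 Proof of Theorem 4.1

Decreasing $a$ strengthens the assertion, so assume $a(h)\le1/h$. Let $\mathcal U_l$ be the set of embeddings having the stated property for some $h<1/l$. It is open, by lower semicontinuity and compactness of $[h,1]$. To prove that it is dense, fix a polynomial embedding $\iota_0$ and $m\in\mathbb N$. Put $\epsilon=\exp(-AL_s(h))$, where $A$ is a large constant and $h$ is small in terms of $A$. Then $\epsilon\le h^A$. All estimates below are uniform in $\sigma\in[h,1]$.

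*Step 1: the embedding.* In each ball $B(z,h)$, $z\in Z$, choose two balls $B_z^\pm$ of radius $h/4$ at distance $h/2$ from each other. Take a function on $\mathbb R^N$ that is bounded by $2$, has Lipschitz constant $C/h$, and equals $\pm2$ on every $B_z^\pm$. Convolve it with a band-limited Schwartz probability density at scale $ch$. For small $c$, the result is an entire function $b$ with
$$\pm b\ge1\ \text{ on }B_z^\pm,\qquad\|\partial^\nu b\|_\infty\le2(C/h)^{|\nu|},$$
where the second bound is Bernstein's inequality. Since $x^j/(j!)^s\le\exp(sx^{1/s})$, we have $\|bp\|_{s,m}\le\exp(C_mL_s(h))$. This also holds for $s=\infty$. Thus, if $A>C_m$, the map
$$\iota=\iota_0+\epsilon\,b\,p\,\mathbf e$$
satisfies $\|\iota-\iota_0\|_{s,m}\to0$ as $h\to0$. It does not depend on $\sigma$. Write $K=K_\iota$.

*Step 2: a function with small potential.* Let $\|w\|_\sigma\le1$. Since $\epsilon\le\sigma^{10}$, Taylor's formula gives
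$$w\circ\iota=\sum_{j=0}^9\frac{(bp)^j}{j!}\,(\epsilon^j\partial_1^jw)\circ\iota_0+O(\epsilon^9).$$
By (2.1), the functions $\epsilon^j\partial_1^jw$ are bounded in $\mathcal H_{\sigma/2}$. Apply Lemma A.4 with bandwidth $\sigma/2$ and $e^{-L}=\epsilon^9$. Then $w\circ\iota$ is within $C\epsilon^9$ of the space $\sum_j(bp)^j\mathcal V$, whose dimension is at most $C_A\Omega(\sigma,L_s(h))^\varrho$.

Set $\omega=a(h)\Omega(\sigma,L_s(h))\le h^{-3}$. Since $a(h)\to\infty$, some unit vector $f\in\mathcal S_\omega$ is orthogonal to that space. Hence $\|Kf\|_\sigma\le C\epsilon^9$.

*Step 3: the centers.* For large $A$ we have $\|g\|_\sigma\le1/\epsilon$. Use (A.3) with $\lambda=\epsilon^4$, and put
$$u=f+\epsilon^6Sg,\qquad F=\epsilon^{-6}(Ku)\circ\iota.$$
Then $\|u-f\|_2\le\epsilon\le\omega^{-r}/2$, and
$$\|F-g\circ\iota\|_2=\|\epsilon^{-6}K^*Kf-K^*Rg\|_2\le C\epsilon^3.$$
So $|F-g\circ\iota|\le\epsilon^2$ outside a set of volume $C\epsilon^2$.

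On the other hand, $P\circ\iota=\epsilon p^2(b+O(\epsilon))$. By (A.4), $\pm g\circ\iota\ge c\epsilon^{3/2}$ on $B_z^\pm$, outside a set of volume $C\epsilon^{\beta/4}$. For large $A$, both exceptional volumes are $o(h^\varrho)$. Thus the continuous function $F$ takes both signs in each $B(z,h)$ and has a zero $\xi_z$ there. The points $\xi_z$ form an $h$-net, and Lemma A.3 gives (4.1). Hence $\mathcal U_l$ is dense, and $\bigcap_l\mathcal U_l$ is the required set. ∎

### A.4 Proof of Theorem 4.2

Moving the manifold into the zero set of a potential changes that potential. The following lemma solves for the embedding and the density together.

**Lemma A.5.** *Fix a polynomial embedding $\iota_0$ and $m\in\mathbb N$. There is $B>0$ such that, for all large $J$, some open set $E\subset M$ with $V(E)\le J^{-m}$ has the following property. Let $\sigma\in[1/J,1]$, and let $u_0$ vanish on $E$ and satisfy $\|u_0\|_2\le1$ and $\|K_{\iota_0}u_0\|_\sigma\le J^{-B}$. Then there are a smooth map $\iota$ and $u\in L_2(M)$ with*
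$$\|\iota-\iota_0\|_{C^m}\le J^{-1},\qquad\|u-u_0\|_2\le J^{-m},\qquad(K_\iota u)\circ\iota=0\ \text{ on }M\setminus E.$$

*Proof.* Take $Z$ and $g$ from (A.5) with $h=1/J$. Put $\eta=J^{-A}$ and
$$E=\{|p|<2\eta\}\cup\{\operatorname{dist}(\cdot,Z)<3\eta\},\qquad U=\{|p|>\eta\}\cap\{\operatorname{dist}(\cdot,Z)>\eta\}.$$
By (A.4), we can fix $A\ge m+2$ so that $V(E)\le J^{-m}$, $|Z|\le\eta^{-1}$ and $\|g\|_\sigma\le\eta^{-1}$ for large $J$. Note that $\sigma\ge\eta^{1/2}$. Rescaled cutoffs give $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, $\chi=1$ on $M\setminus E$, and $\|\chi\|_{C^l}\le C_l\eta^{-l}$. Set
$$D=(m+1)\deg P+\varrho+1,\qquad\delta=\eta^{D+1},\qquad\lambda=(\delta\eta^6)^{\varrho+1},\qquad\epsilon=\eta^Q.$$
The integer $Q$ is fixed so that $\epsilon\le\eta\lambda$ and $Q\ge D'+2$, where $D'=D'(m)$ appears in Step 4. All exponents are chosen before $J$.

*Step 1: representing $g$ as a potential.* We construct a smooth map $\iota_1$, equal to $\iota_0$ outside the balls $B(z,\eta)$, and a function $u_1$ such that
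$$\|\iota_1-\iota_0\|_{C^m}\le C\eta,\qquad\|u_1\|_2\le\eta^{-D},\qquad\|K_{\iota_1}u_1-g\|_\sigma\le\epsilon.\tag{A.7}$$

Let $n=2(Q+D)$ and $\tau=\eta^{m+1}$. In the open unit ball of $\mathbb R^\varrho$, choose disjoint closed balls $O_j$ indexed by $j\in\{0,\dots,n\}^d$. Choose a smooth $\mathbb R^d$-valued map $\Theta$, compactly supported in the unit ball, with $\Theta=j$ on $O_j$. Choose also $\psi_j\in L_2(O_j)$ with $\int\psi_jF=F(0)$ for all polynomials $F$ of degree at most $n$. In normal coordinates $y$ at each $z\in Z$, define
$$\iota_1(y)=\iota_0(y)+\tau\Theta(y/\eta),\qquad\psi_{z,j}\,dV=\eta^{-\varrho}\psi_j(y/\eta)\,dy.$$
The first bound in (A.7) follows, and $\|\psi_{z,j}\|_2\le C\eta^{-\varrho/2}$.

Let $\|w\|_\sigma\le1$. Taylor expansion of $y\mapsto w(\iota_0(y)+\tau j)$ and (2.2) give
$$\int\psi_{z,j}\,(w\circ\iota_1)\,dV=w(\iota_0(z)+\tau j)+O(\eta^{(n+1)/2}).$$
Take finite-difference weights $\ell_{\nu,j}$ for $\partial^\nu$ on $\{0,\dots,n\}^d$ that are exact in degree $n$. Then
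$$\tau^{|\nu|}\partial^\nu w(x)=\sum_j\ell_{\nu,j}\,w(x+\tau j)+O(\eta^{(n+1)/2}).$$
Define $u_1=\sum_{z,\nu,j}c_{z,\nu}\tau^{-|\nu|}\ell_{\nu,j}\psi_{z,j}$. Its norm is at most $C|Z|\tau^{-\deg P}\eta^{-\varrho/2}\le\eta^{-D}$. By (A.6),
$$|\langle w,K_{\iota_1}u_1-g\rangle_\sigma|\le C|Z|\tau^{-\deg P}\eta^{(n+1)/2}\le\eta^{n/2-D}=\epsilon.$$
This proves (A.7).

*Step 2: moving into a zero set.* Let $K=K_{\iota_1}$, and take $S,R$ from (A.3). Let $\mathcal B$ be the closed ball of radius $\epsilon$ in $\mathcal H_\sigma$, and let $v\in\mathcal B$. The function $(Rv)\circ\iota_1$ has $L_2$ norm at most $\lambda\epsilon$ and Lipschitz constant at most $\epsilon/\eta$. Averaging over balls of radius $\delta\eta^6$ gives
$$\|(Rv)\circ\iota_1\|_\infty\le2\delta\eta^5\epsilon.$$

For $y\in U$, put
$$F_v(y,t)=(g+\delta^{-1}Rv)(\iota_0(y)+t\mathbf e).$$
Since $\iota_1=\iota_0$ on $U$ and $g\circ\iota_0=0$, we have $|F_v(y,0)|\le2\eta^5\epsilon$. Moreover,
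$$\partial_tF_v(y,0)=p(y)\Gamma(\iota_0(y))+O(\eta^6),\qquad|\partial_t^2F_v|\le C\eta^{-2}.$$
As $|p|>\eta$ on $U$, it follows that $|\partial_tF_v|\ge\eta^2$ for $|t|\le\eta^4$. Hence $F_v(y,\cdot)$ has a unique zero $t_v(y)$ in this interval. It is smooth in $y$, and $|t_v|\le2\eta^3\epsilon$. Define
$$\iota^v=\iota_1+\chi t_v\mathbf e,\qquad u^v=u_0+\delta u_1-Sv.$$
Then $\delta g+Rv$ vanishes on $\iota^v(M\setminus E)$. Also $\|u^v-u_0\|_2\le\eta+\epsilon/\lambda\le2\eta\le J^{-m}$.

*Step 3: the fixed point.* Define
$$\Psi(v)=Ku_0+\delta(Ku_1-g)+(K_{\iota^v}-K)u^v.$$
Then $K_{\iota^v}u^v=\delta g+\Psi(v)-KSv$. If $\Psi(v)=v$, the right side equals $\delta g+Rv$, which has the required zeros.

Since $u_0$ vanishes on $E$, we have $Ku_0=K_{\iota_0}u_0$. Take $B=AQ+1$. By (A.7) and (2.2),
$$\|\Psi(v)\|_\sigma\le\epsilon/J+\delta\epsilon+C\sigma^{-1}\eta^3\epsilon\le\epsilon.$$
Thus $\Psi$ maps $\mathcal B$ into itself.

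Suppose that $v_i\to v$ weakly in $\mathcal B$. By the reproducing property and (2.2), $v_i\to v$ and $Rv_i\to Rv$ locally uniformly. Hence $K^*v_i\to K^*v$ and $Sv_i\to Sv$ in $L_2(M)$. Also $t_{v_i}\to t_v$ uniformly, because $|\partial_tF_v|\ge\eta^2$. Therefore $\Psi(v_i)\to\Psi(v)$ in norm. So $\Psi$ is continuous with compact image, and Schauder's theorem gives a fixed point $v$.

*Step 4: size of the perturbation.* The derivatives of $F_v$ up to order $2m$ are $O(\eta^{-m-1})$, and $|\partial_tF_v|\ge\eta^2$. Implicit differentiation gives $\|\chi t_v\|_{C^{2m}}\le\eta^{-D'}$ for large $J$, with $D'$ depending only on $m$. Interpolating between $C^0$ and $C^{2m}$, we find
$$\|\chi t_v\|_{C^m}\le C(\epsilon\eta^{-D'})^{1/2}\le C\eta.$$
Thus $\iota=\iota^v$ and $u=u^v$ have all the stated properties. ∎

*Proof of Theorem 4.2.* Assume without loss of generality that $a_J\le J$. Let $\mathcal U_l$ consist of the embeddings having the stated property for some $J>l$. For fixed $J$ and $E_J$, the admissible center sets form finitely many compact families of tuples of distinct points. So $\mathcal U_l$ is open by lower semicontinuity. To prove density, fix a polynomial embedding $\iota_0$ and an integer $m>N+2+6(\varrho+r)$. For large $J$, take $E$ and $B$ from Lemma A.5.

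We first move the prescribed centers out of $E$. Let $\pi$ be the nearest-point projection onto $M$ from a tubular neighborhood in $\mathbb R^N$. For $|t|\le1/J$, the map $\phi(y)=\pi(y+t)$ is a diffeomorphism of $M$ within $O(1/J)$ of the identity in $C^m$. If $t$ is uniform in this ball, each point is mapped into $E$ with probability at most $CJ^NV(E)$. By a union bound, we can fix $t$ so that $E_J=\phi^{-1}(E)$ misses $\Xi_J$. We also have $V(E_J)\le2J^{-m}\le J^{-2}$.

Put $Tu=(u\circ\phi)|\det D\phi|$. Both $T$ and $T^{-1}$ have norm at most $2$ on $L_2(M)$, and $K_{\iota\circ\phi}T=K_\iota$ for every $\iota$.

Let $\omega=a_J\Omega(\sigma_J,\log J)\le J^3$, and take $\mathcal V$ from Lemma A.4 with $L=(B+1)\log J$. Since $a_J\to\infty$, we have $\dim\mathcal S_\omega>\dim\mathcal V$ for large $J$. Choose a unit vector $f\in\mathcal S_\omega$ such that
$$u_0=\tfrac12\mathbf 1_{M\setminus E}\,T^{-1}f$$
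is orthogonal to $\mathcal V$. Then $\|K_{\iota_0}u_0\|_{\sigma_J}\le J^{-B}$, so Lemma A.5 supplies $\iota$ and $u$.

Set $\tilde\iota=\iota\circ\phi$ and $\tilde u=2Tu$. Then $\|\tilde\iota-\iota_0\|_{C^m}\le C/J$, and $(K_{\tilde\iota}\tilde u)\circ\tilde\iota$ vanishes outside $E_J$. Sobolev embedding gives $\|f\|_\infty\le C\omega^\varrho$, so
$$\|\tilde u-f\|_2\le4J^{-m}+\|f\mathbf 1_{E_J}\|_2\le CJ^{3\varrho-m/2}\le\omega^{-r}/2.$$
By Lemma A.3, $\tilde\iota$ satisfies (4.2) for every finite $\Xi\subset M\setminus E_J$, including $\Xi_J$. Hence $\mathcal U_l$ is dense. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 4.3.* Write $L=L_s(h)$ and $\sigma=th\sqrt L$, and note that $hL\le1$. Since $\Omega(h\sqrt L,L)=1/h$, part 1 follows from Theorem 3.1. Part 2 follows from Theorem 3.2.

For part 3, let $t\to\infty$. If $\sigma^2L\le1$, then $h\Omega=1/t$. Otherwise $h\Omega=hL/\log(et^2(hL)^2)$. This is at most $t^{-1/2}$ if $hL\le t^{-1/2}$, and at most $1/\log(et)$ if not. Thus $h\Omega\to0$, and we apply Theorem 4.1 with $a=(h\Omega)^{-1/2}$. ∎

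*Proof of Corollary 4.4.* For fixed $\sigma$, we have $\Omega(\sigma,\log J)\asymp\log J/\log\log J$. Theorems 3.1 and 4.2 give the first two assertions.

For the last one, intersect the generic sets for $r=0$ and all integers $\alpha\ge1$, with $a_J=\log J$. Consider the seminorms
$$f\mapsto e^{\sqrt{\log J}}\operatorname{dist}_{L_2(X)}\bigl(f,W_{\sigma,\iota(\Xi_J)}\bigr)$$
on $C^\infty(X)$. If they were pointwise bounded, the Banach–Steinhaus theorem would bound them all by $C\|f\|_{H^l(X)}$ for some integer $l$. This contradicts (4.2) with $\alpha=l+1$. ∎

*Proof of Corollary 5.1.* The operator $G$ is an isomorphism from $B^\alpha_{2,\infty}(X)$ onto $B^{\alpha+2}_{2,\infty}(X)$. Let $\mathcal E$ denote the error for the indices $(\alpha+2,1)$. Every operator with range in $W$ has error at least $c\mathcal E$, and Céa's lemma bounds the error of $G_W$ by $C\mathcal E$. Part 1 now follows from Corollary 4.3. Part 2 follows from Theorem 4.2 with $a_J=\sqrt{\log J}$. ∎
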